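# Sample Size Thresholds for Estimating Causal Effects with Surrogates and Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting-based estimators exist for two kinds of causal effects that back-door adjustment misses: those of the napkin graph, identified through a surrogate, and those of the front-door graph. We determine how far these estimators can be improved in high dimensions.

For the napkin graph we prove a simulation theorem. Take any model with finite variables in which treatment and outcome are *also* confounded, subject to two lower bounds on its latent probabilities. A napkin model with the same causal effect imitates it. With $D$ i.i.d. covariate–surrogate pairs, the error in total variation is at most $e^{-DJ_1+O(\sqrt D)}$, where $J_1$ is the umlaut information of one pair. For binary treatment and outcome under treatment overlap, this gives an all-or-nothing threshold at sample size $e^{DJ_1}$. At smaller exponents, the minimax error tends to that of the assumption-free bounds. At larger ones, it tends to zero.

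For the front-door graph with $D$ conditionally i.i.d. binary mediators and a correct regression model of degree $o(D)$, we also find the threshold exponent. For binary treatment it is the Chernoff information.

Both lower bounds hold when the weights are known. Weighted regression attains both exponents once the numerator of the weights is changed, whereas the stabilized numerator can require exponentially more samples.

## 1 Introduction

A causal graph can guarantee that an effect is a function of the observational distribution, but this says nothing about how much data is needed to evaluate the function. Jung, Tian, and Bareinboim (2020a), henceforth JTB, carried stabilized weighting (Robins, Hernán, and Brumback 2000) beyond the back-door setting with two devices. The *surrogate criterion* turns a quotient of adjustments into one weighted regression. The *composition of weighting operators* turns the front-door formula into two. Their simulations scale well with the dimension, and their Appendix B attributes this, informally, to parametric models for the weights.

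Later work gave estimators for all identifiable effects (Jung, Tian, and Bareinboim 2020b; 2021). Semiparametric theory now covers the front-door graph (Fulcher et al. 2020) and JTB's surrogate example, known as the napkin graph (Guo et al. 2026; see also Helske, Tikka, and Karvanen 2021). That theory fixes the distribution and lets the sample size grow.

The closest minimax results we know of concern unconfounded treatments (Ma et al. 2022; Zeng et al. 2024; Kramer, Kennedy, and Opper 2026). It is also known that overlap becomes restrictive in high dimensions (D'Amour et al. 2021), and that identification can fail without positivity (Hwang et al. 2024). None of this determines the sample size at which the two devices start to work, even with perfect weights. Two examples show what can happen.

**Example 1: A hidden message.** The napkin graph is $\mathbf Z\to\mathbf R\to X\to Y$ with $\mathbf Z\leftrightarrow X$ and $\mathbf Z\leftrightarrow Y$. Let the latent parent of $X$ be a uniform string $\mathbf S\in\{0,1\}^D$, with $D$ odd. Let the latent parent of $Y$ be a fair bit $T$. The covariate $\mathbf Z$ equals $\mathbf S$ if $T=0$ and its complement otherwise. The surrogate $\mathbf R$ is $\mathbf Z$ with each bit flipped independently with probability $0.1$. Finally, $X$ is the majority of the bits $R_j\oplus S_j$, and $Y=T$.

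Here $X$ has no effect on $Y$, and it is a fair coin given $(\mathbf Z,\mathbf R)$. Yet $Y=X$ except with probability at most $0.6^D$. Until the sample size reaches the order of $(5/3)^D$, the data look like a randomized trial of a perfectly effective treatment. □

**Example 2: Many mediators.** In the front-door graph, let $X$ be a fair bit. Let $D$ mediators be independent Bernoulli$(0.3)$ given $X=0$ and Bernoulli$(0.7)$ given $X=1$, and let their effect on the mean outcome be affine. We show that the optimal sample size is $e^{CD+o(D)}$ with $C\approx0.087$. The estimator of JTB, with exact weights, can return the confounded association at every exponent below $0.338$. □

We contribute the following.

1. We show that Example 1 is an instance of a general phenomenon. Surrogate models imitate every regular instrumental-variable model and preserve its effect (Thm. 1).
2. For binary treatment and outcome under treatment overlap, we locate the resulting threshold (Thm. 2). We also find the minimax error, up to factors depending only on the overlap, for every positive law of $(\mathbf Z,\mathbf R)$ and every sample size (Thm. 3).
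3. We find the threshold for the front-door composition with conditionally independent binary mediators and a low-degree regression model (Thm. 4).
4. We show that stabilized weights can miss both thresholds by exponential factors (Thm. 5 and Prop. 1).

The proofs are in the Appendix.

## 2 Preliminaries

We work with structural causal models (SCMs), and write $P_{\mathbf x}$ and $\mathbb E_{\mathbf x}$ for probability and expectation under $do(\mathbf x)$. Observed variables take finitely many values. Logarithms are natural. TV and KL denote total variation distance and relative entropy, and $\mathrm{kl}(v\|p)$ is KL between Bernoulli laws.

Given a weight $\mathcal W$ and a class of functions, the *empirical weighting operator* of JTB fits the outcome by least squares, giving sample $i$ the weight $\mathcal W_i$. A weight is *stabilized* if it is a marginal probability divided by the corresponding propensity.

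For a class of SCMs and a target $\theta$, the minimax error from $N$ i.i.d. observational samples is
$$\mathrm{Err}_N=\inf_{\widehat\theta}\sup_M\mathbb E_M|\widehat\theta-\theta(M)|.$$
The estimator may use anything that is fixed throughout the class.

For $Y\in[0,1]$, every SCM satisfies the bounds of Manski (1990):
$$0\le\mathbb E_x[Y]-\mathbb E[Y1\{X=x\}]\le P(X\ne x).$$
Estimating their midpoint by a sample mean uses no graph at all, and has expected error at most
$$\tfrac12P(X\ne x)+\tfrac1{2\sqrt N}.\tag{1}$$

## 3 Limits of Estimation by the Surrogate Criterion

### 3.1 Surrogate Models and Umlaut Information

As in JTB, the surrogate may be a sequence. The napkin graph is the case $n=1$, where $Z_1$ and $R_1$ may be vectors.

**Definition 1 (Surrogate model).** Let $U_X$ and $U_Y$ be independent latent variables. The variables $Z_1,R_1,\dots,Z_n,R_n,X,Y$ are generated in this order, each with its own independent noise, as follows:

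- $Z_k$ depends on $U_X$, $U_Y$ and the observed past;
- $R_k$ depends on the observed past;
- $X$ depends on $(\mathbf R,U_X)$, and $Y$ depends on $(X,U_Y)$.

The *design* is the law of $(\mathbf Z,\mathbf R)$, which we assume strictly positive. It factors as $P_{\mathbf r}(\mathbf z)\pi(\mathbf r|\mathbf z)$, where $P_{\mathbf r}(\mathbf z)=\prod_kP(z_k|\text{past})$ and $\pi(\mathbf r|\mathbf z)=\prod_kP(r_k|\text{past})$. Every surrogate model satisfies
$$P(\mathbf z,\mathbf r,x,y)=\pi(\mathbf r|\mathbf z)P_{\mathbf r}(\mathbf z,x,y),\qquad P_{\mathbf r}(x,y)=P_{\mathbf r}(x)P_x(y).\tag{2}$$
The first identity holds because $\mathbf R$ has no latent parent, and the second because $U_X$ and $U_Y$ are independent. Together they identify $P_x(y)$.

**Definition 2 (Umlaut information of a design).** Let
$$g(\mathbf r)=\exp\mathbb E_{\mathbf r}[\log\pi(\mathbf r|\mathbf Z)],\qquad J=-\log\sum_{\mathbf r}g(\mathbf r),\qquad\sigma^2=\max_{\mathbf r}\mathrm{Var}_{\mathbf r}[\log\pi(\mathbf r|\mathbf Z)].$$

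Thus $g$ is the geometric mean of the propensity, whereas the stabilized numerator $P(\mathbf r)$ is its arithmetic mean. For $n=1$,
$$J=\min_q\mathrm{KL}\big(P(\mathbf z)q(\mathbf r)\,\|\,P(\mathbf z,\mathbf r)\big).$$
Girardi et al. (2025) named this quantity the umlaut information and studied it in channel coding.

A *product design* has $n=1$ and consists of $D$ i.i.d. pairs with a fixed positive law. Then $J=DJ_1$ and $\sigma=O(\sqrt D)$, where $J_1$ is the value for one pair. By Jensen's inequality, $J_1>0$ unless the two members of a pair are independent.

### 3.2 Simulation of Treatment–Outcome Confounding

If we drop the independence of $U_X$ and $U_Y$, then $\mathbf R$ is merely an instrument. In general the effect can then only be bounded (Balke and Pearl 1997).

**Definition 3 (Instrumental model).** There is one latent variable $U$.

- Each $Z_k$ is a function of $U$ and $R_1,\dots,R_{k-1}$. We write $\mathbf Z=\mathbf z(\mathbf R,U)$.
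- Each $R_k$ is generated as in Def. 1.
- $X$ takes values in $\mathcal X$, with $|\mathcal X|\ge2$, and is drawn from a kernel $\kappa(x|\mathbf R,U)$.
- $Y=T(X)$, where the response function $T$ is determined by $U$.

The model is *$\gamma$-regular*, for $\gamma>0$, if $\kappa\ge\gamma$ everywhere and each value of $T$ has probability zero or at least $\gamma$.

**Theorem 1 (Simulation).** *Let $M$ be a $\gamma$-regular instrumental model with a positive design. Let $0<\delta\le\gamma$, and put*
$$a=\frac1{\gamma\sqrt\delta},\qquad A_{\mathbf r}=\{\mathbf z:\pi(\mathbf r|\mathbf z)>g(\mathbf r)e^{a\sigma}\}.$$
*There is a surrogate model $M'$ with the same design and the same effects $P_x(y)$ such that:*

1. *$P_{M'}(x,y|\mathbf z,\mathbf r)=P_M(x,y|\mathbf z,\mathbf r)$ whenever $\mathbf z\in A_{\mathbf r}$;*
2. *$P_{M'}(x|\mathbf z,\mathbf r)\ge(1-\delta)/|\mathcal X|$ whenever $\mathbf z\notin A_{\mathbf r}$;*
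3. *the observational laws satisfy $\mathrm{TV}(P_M,P_{M'})\le e^{-J+a\sigma}$.*

The construction adapts random coding with a threshold decoder (Shannon 1957). The latent $U_X$ is a codebook and $U_Y$ is a message. The covariate $\mathbf Z$ is the codeword, and the mechanism of $X$ decodes it from $\mathbf R$.

Decoding errors may be far more frequent than $e^{-J}$. The key step is that the mechanism of $X$ cancels their contribution exactly on $A_{\mathbf r}$. Since $M'$ is an SCM, it obeys all the equality and inequality constraints of the graph.

**Corollary 1.** *Let $M$ be as in Thm. 1, and let $\beta=N\exp(-J+\gamma^{-3/2}\sigma)$. Consider procedures that are valid at level $\alpha$ in all surrogate models with the design of $M$, and apply them to $N$ samples from $M$. A confidence set for the effect covers the effect in $M$ with probability at least $1-\alpha-\beta$. A test of the surrogate model rejects with probability at most $\alpha+\beta$.*

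Suppose that $\beta$ is small and that the true model is a surrogate model. A valid confidence set must still cover each effect value that some $\gamma$-regular instrumental model with the same observational law would give.

### 3.3 The Threshold

Now let $X$ and $Y$ be binary, and let $\theta=P(Y=1|do(X=1))$. Fix $\eta\in(0,\frac12)$. Let $\mathcal S_\eta$ be the class of surrogate models with a given design in which $\eta\le P(X=1|\mathbf z,\mathbf r)\le1-\eta$ for all $\mathbf z,\mathbf r$. Weighted regression of $Y$ on $X$ gives
$$\widehat\theta(\mathcal W)=\frac{\sum_i\mathcal W_iX_iY_i}{\sum_i\mathcal W_iX_i},\qquad\text{with }0/0=\tfrac12.\tag{3}$$

**Theorem 2 (All-or-nothing threshold).** *For the class $\mathcal S_\eta$, let $s=(\log N-J)/(1+\sigma)$.*

*(a) Along any sequence of designs and sample sizes with $N\to\infty$ and $s\to-\infty$, we have $\mathrm{Err}_N\to(1-\eta)/2$.*

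*(b) If $s>0$, then (3) with $\mathcal W=g(\mathbf R)/\pi(\mathbf R|\mathbf Z)$ has expected error at most $\frac2\eta\left(e^{-s/4}+8/s^2\right)$ throughout $\mathcal S_\eta$.*

The limit in (a) is the worst-case limit of (1). Below the threshold, the graph and the exact weights therefore give no asymptotic gain in minimax error. For a product design, the whole transition occurs at $\log N=DJ_1+O(\sqrt D)$.

Thm. 2 is sharp when $\sigma$ is small compared with $J$. The next result needs no such condition. For $\varepsilon\in(0,1)$, define $\lambda_{\mathbf r}(\varepsilon)>0$ by
$$\mathbb E_{\mathbf r}\left[\frac{\lambda_{\mathbf r}}{\lambda_{\mathbf r}+\pi(\mathbf r|\mathbf Z)}\right]=\varepsilon.$$
Each $\lambda_{\mathbf r}$ increases continuously from $0$ to $\infty$. Hence a unique $\varepsilon_N$ satisfies $N\varepsilon_N\sum_{\mathbf r}\lambda_{\mathbf r}(\varepsilon_N)=1$.

**Theorem 3 (Minimax error for every design).** *For every positive design and every $N\ge1$, the class $\mathcal S_\eta$ satisfies*
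$$\varepsilon_N/12\le\mathrm{Err}_N\le4\varepsilon_N/\eta.$$
*The upper bound holds for (3) with $\mathcal W=\lambda_{\mathbf R}/(\lambda_{\mathbf R}+\pi(\mathbf R|\mathbf Z))$, taken at $\varepsilon_N$.*

Adding a constant to a propensity is a familiar device (Neu 2015). So is pairing a linear estimator with a least favorable perturbation (Donoho 1994). Here the perturbation must also be produced by a model with independent latents.

## 4 Limits of Estimation by the Composition of Weighting Operators

Consider the front-door graph $X\to\mathbf Z\to Y$, $X\leftrightarrow Y$, where $\mathbf Z$ now denotes the mediators. The two operators composed by JTB are
$$b(\mathbf z)=\mathbb E_{\mathbf z}[Y]=\sum_xP(x)\,\mathbb E[Y|x,\mathbf z],\qquad\theta=\mathbb E_{x_0}[Y]=\sum_{\mathbf z}P(\mathbf z|x_0)\,b(\mathbf z).$$
Their estimator fits $b$ by weighted regression and averages the fit over the samples with $X=x_0$. We let it return $\frac12$ if there are none. The following class grants it known weights and a correct regression model.

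**Definition 4 (Mediator class).** Fix a law of $(X,\mathbf Z)$ with $p_{\min}=\min_xP(x)>0$. Given $X$, the coordinates of $\mathbf Z\in\{0,1\}^D$ are independent, with means in $[\eta,1-\eta]$. Fix a linear space $\mathcal F$ of polynomials of degree at most $d$ that contains the constants. The class consists of all front-door SCMs with this law, with $Y\in[0,1]$, and with $b\in\mathcal F$.

Put
$$h(\mathbf z)=\min_xP(\mathbf z|x),\qquad\Delta=\sum_{\mathbf z}h(\mathbf z),\qquad\Gamma=(4/\eta)^d\Big(\sum_{j\le d}\tbinom Dj\Big)^3.$$

**Theorem 4 (Front-door composition).** *For every mediator class,*
$$\frac{p_{\min}}2(1-N\Delta)\le\mathrm{Err}_N\le\frac{4\Gamma}{\sqrt{N\Delta}}+\frac2{\sqrt{Np_{\min}}}.$$
*The upper bound holds for the composition whose inner regression has weight $\mathcal W=h(\mathbf Z)/P(\mathbf Z|X)$ and is clipped to $[0,1]$.*

This weight is the matching weight of Li and Greene (2013), with the minimum taken over the values of the confounder $X$ of the inner regression.

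For fixed $d$, $\eta$ and $p_{\min}$, reaching a fixed error below $p_{\min}/2$ takes $1/\Delta$ samples, up to a factor polynomial in $D$. The quantity $\Delta$ is at most $\sum_{\mathbf z}\sqrt{P(\mathbf z|x)P(\mathbf z|x')}$ for any $x,x'$. It is therefore exponentially small as soon as the treatment shifts a constant fraction of the mediators by a constant amount.

**Corollary 2.** *Fix $P(x)$, and let every mediator have the fixed mean $p_x\in(0,1)$ given $X=x$. Let $D\to\infty$, with $d=o(D)$ and $N=\lfloor e^{\rho D}\rfloor$ for some $\rho>0$. Put*
$$C=\min_{v\in[0,1]}\max_x\mathrm{kl}(v\|p_x).$$
*If $\rho>C$, then $\mathrm{Err}_N\to0$. If $\rho<C$, then $\liminf\mathrm{Err}_N\ge p_{\min}/2$, and $\mathrm{Err}_N\to\frac14$ when $X$ is a fair bit.*

The value $\frac14$ is again that of (1). For binary $X$, the constant $C$ is the Chernoff information. In general, the minimax theorem shows that it is the umlaut information of the channel from $X$ to one mediator, in the sense of Girardi et al. (2025). The exponent is the same for a one-parameter regression and for one with all interactions up to order $o(D)$.

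## 5 Empirical Estimators with Stabilized and Estimated Weights

### 5.1 The Cost of the Stabilized Numerator

Fix a product design with $J_1>0$. Let $\pi_1$ and $g_1$ be the quantities for one pair, and let $q^*=e^{J_1}g_1$. For a positive distribution $q$ on one surrogate coordinate, let
$$\mathcal W_q=\prod_{j=1}^D\frac{q(R_j)}{\pi_1(R_j|Z_j)}.$$
We study the pooled regression (3), which is correctly specified by (2).

**Theorem 5 (Threshold of each numerator).** *Let $N=\lfloor e^{\rho D}\rfloor$ with $\rho>0$, and let $\ell(q)=J_1+\mathrm{KL}(q\|q^*)$. As $D\to\infty$, the worst-case expected error of $\widehat\theta(\mathcal W_q)$ over $\mathcal S_\eta$ tends to $0$ if $\rho>\ell(q)$. Its lower limit is at least $(1-\eta)/2$ if $\rho<\ell(q)$.*

The principle that importance sampling needs about $e^{\mathrm{KL}}$ samples is due to Chatterjee and Diaconis (2018). Our upper bounds here and in Thm. 2(b) use their truncation argument. Thm. 1 supplies the causal models on which the estimator fails.

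For the stabilized numerator, $\ell(q)$ is the lautum information of a pair (Palomar and Verdú 2008). Its ratio to $J_1$ is unbounded. To see this, let $Z_j$ be a fair bit and $R_j$ binary, with $\pi_1(1|1)=\frac12$ and $\pi_1(1|0)\to0$. Then $J_1\to\frac12\log2$. On the other hand, $q^*(1)\to0$ while $P(R_j=1)\ge\frac14$, so $\ell(q)\to\infty$.

**Proposition 1.** *In the setting of Cor. 2, let $X$ be a fair bit, let $p_0\ne p_1$, and let $\mathcal F$ contain the affine functions. Let $X$ and $Y$ both equal their latent parent, so that $b\equiv\frac12$ and $\theta=\frac12$. Suppose that*
$$\rho<\min\{\mathrm{kl}(p_0\|p_1),\mathrm{kl}(p_1\|p_0)\}.$$
*Then the composition with the exact stabilized weight $P(\mathbf Z)/P(\mathbf Z|X)$ converges in probability to $x_0\in\{0,1\}$.*

This minimum exceeds $C$, which is the common value of $\mathrm{kl}(v\|p_0)$ and $\mathrm{kl}(v\|p_1)$ at a point $v$ strictly between $p_0$ and $p_1$.

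### 5.2 Estimated Weights

The optimal exponents do not require knowing the weights.

**Proposition 2.** *Let $N=\lfloor e^{\rho D}\rfloor$, and compute the weights from coordinatewise empirical frequencies in the same sample. In a product design with $\rho>J_1$, the worst-case expected error of the estimator in Thm. 2(b) still tends to zero. The same holds for the estimator in Thm. 4 in the setting of Cor. 2 with $\rho>C$.*

## 6 Conclusions

In the product settings studied here, the estimators of JTB can be improved exponentially by changing the numerator of the weights. A geometric mean is optimal for surrogates and a minimum is optimal for mediators. No estimator improves the resulting exponents. For surrogates, the reason is that smaller samples cannot distinguish the graph from one in which treatment and outcome are confounded.

These are worst-case results for two families of graphs. They do not conflict with the simulations of JTB, which use particular outcome mechanisms and, for the napkin graph, a one-bit surrogate. We have not determined the exact minimax error inside the window $\log N=J+O(\sigma)$, or the front-door exponent when $d$ is proportional to $D$.

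## References

Balke, A., and Pearl, J. 1997. Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.

Chatterjee, S., and Diaconis, P. 2018. The sample size required in importance sampling. *Annals of Applied Probability* 28.

Cover, T., and Thomas, J. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

D'Amour, A.; Ding, P.; Feller, A.; Lei, L.; and Sekhon, J. 2021. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Donoho, D. 1994. Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Fulcher, I.; Shpitser, I.; Marealle, S.; and Tchetgen Tchetgen, E. 2020. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B* 82.

Girardi, F.; Oufkir, A.; Regula, B.; Tomamichel, M.; Berta, M.; and Lami, L. 2025. Umlaut information. arXiv:2503.18910.

Guo, A.; Liu, L.; Benkeser, D.; and Nabi, R. 2026. Causal inference with the napkin graph. arXiv:2512.19861.

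Helske, J.; Tikka, S.; and Karvanen, J. 2021. Estimation of causal effects with small data in the presence of trapdoor variables. *JRSS A* 184.

Hwang, I.; Choe, Y.; Kwon, Y.; and Lee, S. 2024. On positivity condition for causal inference. In *ICML*.

Jung, Y.; Tian, J.; and Bareinboim, E. 2020a. Estimating causal effects using weighting-based estimators. In *AAAI*. Technical Report R-54.

Jung, Y.; Tian, J.; and Bareinboim, E. 2020b. Learning causal effects via weighted empirical risk minimization. In *NeurIPS*.

Jung, Y.; Tian, J.; and Bareinboim, E. 2021. Estimating identifiable causal effects through double machine learning. In *AAAI*.

Kramer, P.; Kennedy, E.; and Opper, I. 2026. Causal inference with high-dimensional treatments. arXiv:2602.21423.

Li, L., and Greene, T. 2013. A weighting analogue to pair matching in propensity score analysis. *International Journal of Biostatistics* 9.

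Ma, C.; Zhu, B.; Jiao, J.; and Wainwright, M. 2022. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

Manski, C. 1990. Nonparametric bounds on treatment effects. *American Economic Review* 80.

Neu, G. 2015. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*.

Palomar, D., and Verdú, S. 2008. Lautum information. *IEEE Transactions on Information Theory* 54.

Robins, J.; Hernán, M.; and Brumback, B. 2000. Marginal structural models and causal inference in epidemiology. *Epidemiology* 11.

Shannon, C. 1957. Certain results in coding theory for noisy channels. *Information and Control* 1.

Zeng, Z.; Balakrishnan, S.; Han, Y.; and Kennedy, E. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix: Proofs

We use two elementary facts. First, if a class contains models with targets $\theta,\theta'$ and observational laws $P,P'$, then Le Cam's two-point bound gives
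$$\mathrm{Err}_N\ge\tfrac12|\theta-\theta'|\big(1-\mathrm{TV}(P^{\otimes N},P'^{\otimes N})\big).\tag{4}$$
The distance on the right is at most $N\,\mathrm{TV}(P,P')$.

Second, suppose that $\widehat\theta,\theta\in[0,1]$ and $(\widehat\theta-\theta)B=A$ with $B\ge0$. Writing $c=B+(c-B)$ shows that, for every $c>0$,
$$c\,|\widehat\theta-\theta|\le|A|+(c-B)^+.\tag{5}$$

**Proof of Thm. 1.** By Chebyshev's inequality, $P_{\mathbf r}(A_{\mathbf r})\le a^{-2}$ for every $\mathbf r$. (If $\sigma=0$, then $A_{\mathbf r}$ is empty.) Let $\mathcal T$ be the support of $T$, so that $|\mathcal T|\le1/\gamma$.

*Construction.* Let $U_Y=T$ have the same law as in $M$. Independently of it, let $U_X=(U_t)_{t\in\mathcal T}$ have independent entries, with $U_t$ distributed as $U$ given $T=t$ in $M$. Generate $(\mathbf Z,\mathbf R)$ by the mechanisms of $M$, with $U_T$ in place of $U$. Set $Y=T(X)$.

It remains to define $X$. Call $t$ *flagged at* $\mathbf r$ if $\mathbf z(\mathbf r,U_t)\in A_{\mathbf r}$. For fixed $\mathbf r$, this has probability at most $P_{\mathbf r}(A_{\mathbf r})/\gamma$. Let $e_t(\mathbf r)$ be the probability that some $t'\ne t$ is flagged at $\mathbf r$. A union bound gives
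$$e_t(\mathbf r)\le\gamma^{-2}a^{-2}=\delta.$$
If exactly one index $t$ is flagged at $\mathbf R$, draw $X$ from
$$\kappa_t'(x|\mathbf R,U_t)=\frac{\kappa(x|\mathbf R,U_t)-e_t(\mathbf R)/|\mathcal X|}{1-e_t(\mathbf R)}.$$
This is a distribution, because $e_t\le\gamma\le\kappa$ and $\gamma\le\frac12$. In all other cases, draw $X$ uniformly. The mechanism of $X$ uses only $\mathbf R$, $U_X$ and fresh noise, so $M'$ is a surrogate model.

*Verification.* The pair $(U_T,T)$ has the law of $(U,T)$. Hence $(U_T,T,\mathbf Z,\mathbf R)$ in $M'$ has the law of $(U,T,\mathbf Z,\mathbf R)$ in $M$. In particular, the designs agree, and so do the effects $P_x(y)=P(T(x)=y)$.

Condition on $T=t$, $U_t=u$ and $\mathbf R=\mathbf r$. The other entries of $U_X$ played no part in generating these variables, so they keep their joint law. If $\mathbf z(\mathbf r,u)\in A_{\mathbf r}$, then $t$ is flagged, and it is the only flagged index with probability $1-e_t(\mathbf r)$. The conditional law of $X$ is then
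$$(1-e_t(\mathbf r))\,\kappa'_t(x|\mathbf r,u)+e_t(\mathbf r)/|\mathcal X|=\kappa(x|\mathbf r,u).$$
This proves claim 1.

If $\mathbf z(\mathbf r,u)\notin A_{\mathbf r}$, then no index is flagged with probability at least $1-\delta$. This proves claim 2.

By claim 1, the total variation distance is at most
$$P(\mathbf Z\notin A_{\mathbf R})=\sum_{\mathbf r}\sum_{\mathbf z\notin A_{\mathbf r}}P_{\mathbf r}(\mathbf z)\pi(\mathbf r|\mathbf z)\le e^{a\sigma}\sum_{\mathbf r}g(\mathbf r)=e^{-J+a\sigma}.\qquad\square$$

**Proof of Cor. 1.** Apply Thm. 1 with $\delta=\gamma$. Any event determined by the sample has probabilities under $M$ and $M'$ that differ by at most $\beta$. The procedures are valid under $M'$, which has the same effect as $M$. □

**Proof of Thm. 2.** (a) The upper bound follows from (1).

For the lower bound, fix $\theta\in(\eta/2,1-\eta/2)$ and define an instrumental model $M_\theta$ with the given design. Let $T(1)$ be Bernoulli$(\theta)$ and let $T(0)$ be a fair bit. They are independent of each other and of the noise that generates $(\mathbf Z,\mathbf R)$. Set
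$$\kappa(1|\mathbf r,u)=\begin{cases}\eta/(2\theta)&\text{if }T(1)=1,\\ \eta/(2(1-\theta))&\text{if }T(1)=0.\end{cases}$$
This model is $\gamma$-regular for some $\gamma>0$ depending only on $\theta$ and $\eta$. Its observational law $P^\circ$ does not depend on $\theta$. Indeed, $(\mathbf Z,\mathbf R)$, $X$ and $Y$ are independent, $P^\circ(X=1)=\eta$, and $Y$ is fair.

Let $M'_\theta$ be given by Thm. 1 with $\delta=\min\{\gamma,1-2\eta\}$. Claims 1 and 2 show that $M'_\theta\in\mathcal S_\eta$. The constant $a$ does not depend on the design, so claim 3 gives
$$N\,\mathrm{TV}(P_{M'_\theta},P^\circ)\le e^{s(1+\sigma)+a\sigma}\to0.$$
Applying (4) to $M'_\theta$ and $M'_{1-\theta}$ gives $\liminf\mathrm{Err}_N\ge|\theta-\frac12|$. Now let $\theta\downarrow\eta/2$.

(b) Rescaling the weight does not change (3), so take $\mathcal W=q(\mathbf R)/\pi(\mathbf R|\mathbf Z)$ with $q=e^Jg$. By (2), the weighted law is $Q=q(\mathbf r)P_{\mathbf r}(\mathbf z,x,y)$, and
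$$\mathbb E_Q[X(Y-\theta)]=0,\qquad\mathbb E_Q[X]\ge\eta.$$
Under $Q$, the variable $\log\mathcal W$ has conditional mean $J$ given $\mathbf R$, and variance at most $\sigma^2$. For $K=e^{J+s(1+\sigma)/2}$, Chebyshev's inequality gives $Q(\mathcal W>K)\le4/s^2$.

Let $|f|\le1$, and split $\mathcal Wf$ according to whether $\mathcal W\le K$. Under $P$, the first part has second moment at most $K$. The second part has mean absolute value at most $Q(\mathcal W>K)$. Hence
$$\mathbb E\Big|\frac1N\sum_i\mathcal W_if_i-\mathbb E_Qf\Big|\le\sqrt{K/N}+2Q(\mathcal W>K)\le e^{-s/4}+8/s^2.\tag{6}$$
Apply this with $f=X(Y-\theta)$ and with $f=X$, and then use (5) with $c=\mathbb E_Q[X]$. □

**Proof of Thm. 3.** Write $\varepsilon=\varepsilon_N$ and $w(\mathbf z,\mathbf r)=\lambda_{\mathbf r}/(\lambda_{\mathbf r}+\pi(\mathbf r|\mathbf z))$. Since $\pi w=\lambda_{\mathbf r}(1-w)$, identity (2) gives, for any function $f$ of the observed variables,
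$$\mathbb E[wf]=\sum_{\mathbf r}\lambda_{\mathbf r}\,\mathbb E_{\mathbf r}[(1-w)f].\tag{7}$$
Taking $f=w$ gives $\mathbb E[w^2]\le\varepsilon\sum_{\mathbf r}\lambda_{\mathbf r}=1/N$.

*Upper bound.* Let $A=\sum_iw_iX_i(Y_i-\theta)$ and $B=\sum_iw_iX_i$. Both have variance at most $1$. We know that $\mathbb E_{\mathbf r}[X(Y-\theta)]=0$, $\mathbb E_{\mathbf r}[X]\ge\eta$ and $\mathbb E_{\mathbf r}[w]=\varepsilon$. So (7) gives
$$|\mathbb EA|\le1,\qquad\mathbb EB\ge\eta/\varepsilon-1.$$
It follows that $\mathbb E|A|\le2$ and $\mathbb E(\eta/\varepsilon-B)^+\le2$. Now use (5) with $c=\eta/\varepsilon$.

*Lower bound.* Write the covariate process of the design as $\mathbf z(\mathbf r,V)$, where $V$ collects its noise. We build two models. In both, $Y$ is a fresh fair bit when $X=0$.

In the first model, $U_X=(V_0,V_1)$ consists of two independent copies of $V$, and $U_Y$ is a fair bit $H$. Set $\mathbf Z=\mathbf z(\mathbf R,V_H)$. Let $X=1$ with probability
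$$\tfrac12+\tfrac14\big[w(\mathbf z(\mathbf R,V_1),\mathbf R)-w(\mathbf z(\mathbf R,V_0),\mathbf R)\big].$$
Let $Y=H$ when $X=1$, so that $\theta=\frac12$.

Given $(\mathbf Z,\mathbf R)$, the bit $H$ is fair, and the value of $w$ at the unused copy has mean $\varepsilon$. So $X=1$ has probability $\frac12+\frac{w-\varepsilon}4$ when $H=1$, and $\frac12-\frac{w-\varepsilon}4$ when $H=0$. Therefore
$$P(X=1|\mathbf z,\mathbf r)=\tfrac12,\qquad P(Y=1|X=1,\mathbf z,\mathbf r)=\tfrac12+\tfrac{w-\varepsilon}4.$$

In the second model, $X$ is an independent fair bit. When $X=1$, the outcome is a fresh Bernoulli$(\theta')$ variable with $\theta'=\frac12-\frac\varepsilon4$.

Both models lie in $\mathcal S_\eta$. Since $\mathrm{kl}(v\|p)\le(v-p)^2/(p(1-p))$ and $\theta'(1-\theta')\ge3/16$, the divergence between their $N$-sample laws is at most
$$N\cdot\frac12\cdot\frac{\mathbb E[w^2]/16}{3/16}\le\frac16.$$
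Pinsker's inequality gives $\mathrm{TV}\le1/\sqrt{12}<\frac13$, and (4) gives $\mathrm{Err}_N\ge\varepsilon/12$. □

**Proof of Thm. 4.** *Lower bound.* Let $x(\mathbf z)$ minimize $P(\mathbf z|x)$. Let $X$ equal the latent confounder, so that the mechanism of $Y$ has access to its value. Let $Y$ be binary with
$$\mathbb E[Y|x,\mathbf z]=\frac12\pm\frac{p_{\min}}{2P(x)}1\{x=x(\mathbf z)\}.$$
Then $b\equiv\frac12\pm\frac{p_{\min}}2$ belongs to $\mathcal F$, and the two targets differ by $p_{\min}$. The two laws agree outside the event $X=x(\mathbf Z)$, which has probability at most $\Delta$. Apply (4).

*An extrapolation inequality.* Let $\nu=h/\Delta$. We claim that
$$\|f\|_\infty^2\le\Gamma\,\|f\|^2_{L^2(\nu)}\qquad\text{for all }f\in\mathcal F.\tag{8}$$
Let $V_d=\sum_{j\le d}\binom Dj$, the size of a Hamming ball of radius $d$. Fix $\mathbf z$, and expand $f(\mathbf z')$ as a multilinear polynomial in the indicators $1\{z'_j\ne z_j\}$. There are at most $V_d$ coefficients. By Möbius inversion, each is a signed sum of at most $2^d$ values of $f$ in the ball around $\mathbf z$. Hence
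$$\|f\|^2_\infty\le4^dV_d^2\sum_{\mathbf z':\,|\mathbf z'-\mathbf z|_1\le d}f(\mathbf z')^2.$$
Flipping one coordinate changes every $P(\mathbf z|x)$, and hence $\nu$, by a factor of at most $1/\eta$. So $\nu(\mathbf z)\le\eta^{-d}\nu(\mathbf z')$ within the ball. Multiplying the display by $\nu(\mathbf z)$ and summing over $\mathbf z$ proves (8).

*Upper bound.* Let $\phi$ be the vector of functions in an orthonormal basis of $\mathcal F$ in $L^2(\nu)$. By (8), $\|\phi(\mathbf z)\|^2\le\Gamma$ for all $\mathbf z$. Put
$$G=\frac1{N\Delta}\sum_i\mathcal W_i\,\phi(\mathbf Z_i)\phi(\mathbf Z_i)^\top,\qquad\xi=\frac1{N\Delta}\sum_i\mathcal W_i\,\phi(\mathbf Z_i)\big(Y_i-b(\mathbf Z_i)\big).$$
Since $\mathcal W\,P(x,\mathbf z)=P(x)h(\mathbf z)$, we have $\mathbb EG=I$ and $\mathbb E\xi=0$. Since $\mathcal W\le1$, we have $\mathbb E\mathcal W^2\le\Delta$. Therefore
$$\mathbb E\|G-I\|_F^2\le\frac{\Gamma^2}{N\Delta},\qquad\mathbb E\|\xi\|^2\le\frac\Gamma{N\Delta}.$$
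By Markov's inequality, the event $\|G-I\|_F\le\frac12$ fails with probability at most $2\Gamma/\sqrt{N\Delta}$. On this event, the normal equations give $\widehat b-b=\phi^\top G^{-1}\xi$, so $\|\widehat b-b\|_\infty\le2\sqrt\Gamma\|\xi\|$. Clipping does not increase the error and keeps it at most $1$. Hence
$$\mathbb E\|\widehat b-b\|_\infty\le4\Gamma/\sqrt{N\Delta}.$$

The composed estimate is within $\|\widehat b-b\|_\infty$ of the average of $b(\mathbf Z_i)$ over the samples with $X_i=x_0$. To that average apply (5), with $c=P(x_0)$ and with $B$ the empirical frequency of $x_0$. Each term on the right of (5) has expectation at most $\sqrt{c/N}$. The average therefore has expected error at most $2/\sqrt{Np_{\min}}$. □

**Proof of Cor. 2.** Grouping the values of $\mathbf z$ by their number of ones gives
$$\Delta=\sum_{k=0}^D\min_xP(\mathrm{Bin}(D,p_x)=k).$$
Each binomial probability lies between $(D+1)^{-2}e^{-D\,\mathrm{kl}(k/D\|p_x)}$ and $e^{-D\,\mathrm{kl}(k/D\|p_x)}$ (Cover and Thomas 2006, Thm. 11.1.4). By continuity of kl, $\Delta=e^{-DC+o(D)}$. Also, $d=o(D)$ gives $\Gamma=e^{o(D)}$. The claims now follow from Thm. 4 and (1). □

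**Proof of Thm. 5.** Let $L=\log(q(R_1)/\pi_1(R_1|Z_1))$ and $S=\log\mathcal W_q$. Under the weighted law, $S$ is a sum of $D$ bounded i.i.d. terms with mean
$$\sum_rq(r)\log\frac{q(r)}{g_1(r)}=\ell(q).$$
If $\rho>\ell(q)$, use the first inequality of (6) with $K=e^{D(\rho+\ell(q))/2}$. Both terms tend to zero, and (5) gives the claim.

Now let $\rho<\ell(q)$. Fix $\theta$, and take the model $M'_\theta$ and the sets $A_{\mathbf r}$ from the proof of Thm. 2(a). Call a sample *exceptional* if $\mathbf Z\notin A_{\mathbf R}$. Let $F$ be the share of $\sum_i\mathcal W_{q,i}X_i$ carried by exceptional samples, with $F=0$ if the sum vanishes.

Given all the $(\mathbf Z_i,\mathbf R_i,X_i)$, the outcomes of the other samples are fair bits. Hence $|\mathbb E\widehat\theta-\frac12|\le\frac12\mathbb EF$. It suffices to show that $F\to0$ in probability, since we may then let $\theta\downarrow\eta/2$.

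Let $k(\alpha)=\log\mathbb Ee^{\alpha L}$. This function is strictly convex, because $J_1>0$ makes $L$ nonconstant. It satisfies $k(0)=k(1)=0$ and $k'(1)=\ell(q)$. So $\varrho(\alpha)=\alpha k'(\alpha)-k(\alpha)$ increases continuously and strictly from $0$ to $\ell(q)$ on $[0,1]$. Choose $\alpha\in(0,1)$ with $\varrho(\alpha)=\rho$, and put $v=k'(\alpha)$. Let $P^\alpha$ be the product law with density $e^{\alpha S-Dk(\alpha)}$ with respect to the design.

Under $P^\alpha$, the law of $Z_j$ given $R_j=r$ is proportional to $P(z)\pi_1(r|z)^{1-\alpha}$. This tilt raises the mean of $\log\pi_1(r|Z_j)$ above $\log g_1(r)$, unless $\pi_1(r|\cdot)$ is constant. So $\log(\pi_1(R_j|Z_j)/g_1(R_j))$ has positive mean under $P^\alpha$. A sample is exceptional when the sum of these terms is at most $a\sigma=O(\sqrt D)$. By Hoeffding's inequality, there is $c>0$ such that $P^\alpha(\text{exceptional})\le e^{-cD}$ for large $D$.

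Put $\epsilon=c/4$. Each of the following holds with probability tending to one.

(i) *No sample has $S>D(v+\epsilon)$.* By Markov's inequality applied to $e^{\alpha S}$, a single sample does so with probability at most $e^{-D(\rho+\alpha\epsilon)}$.

(ii) *The exceptional samples with $S\le D(v+\epsilon)$ have total weight at most $e^{D(v+2\epsilon-c)}$.* This follows from Markov's inequality, because their expected total weight is at most
$$Ne^{(1-\alpha)D(v+\epsilon)}e^{Dk(\alpha)}P^\alpha(\text{exceptional})\le e^{D(v+\epsilon-c)}.$$

(iii) *Some sample has $X=1$ and $S\ge D(v-\epsilon)$.* Choose $\alpha'\in(0,\alpha)$ with $k'(\alpha')>v-\epsilon/2$, and choose $0<\epsilon'<\min\{\epsilon/2,\rho-\varrho(\alpha')\}$. A change of measure to $P^{\alpha'}$ and the law of large numbers give
$$P\big(|S-Dk'(\alpha')|\le\epsilon'D\big)\ge(1-o(1))\,e^{-D(\varrho(\alpha')+\epsilon')}.$$
Given $(\mathbf Z,\mathbf R)$, the event $X=1$ has probability at least $\eta$. The number of qualifying samples is therefore binomial with mean tending to infinity.

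Together, (i)–(iii) give $F\le e^{D(3\epsilon-c)}\to0$. □

**Proof of Prop. 1.** The weight is $\mathcal W=(1+\Lambda)/2$, where $\Lambda=P(\mathbf Z|1-X)/P(\mathbf Z|X)$. Choose $\rho'$ strictly between $\rho$ and the smaller of the two divergences.

Since $\mathbb E\Lambda=1$, with probability tending to one no sample has $\Lambda>e^{\rho'D}$. Moreover,
$$\mathbb E\big[\Lambda1\{\Lambda\le e^{\rho'D}\}\big]=\frac12\sum_xP\Big(\log\frac{P(\mathbf Z|1-x)}{P(\mathbf Z|x)}\le\rho'D\ \Big|\ X=1-x\Big),$$
which tends to zero by the law of large numbers. Hence $N^{-1}\sum_i\Lambda_i\to0$ in probability.

The affine function $f(\mathbf z)=(D^{-1}\sum_jz_j-p_0)/(p_1-p_0)$ is bounded uniformly in $D$. Since $Y=X$, it satisfies $\mathbb E(Y-f(\mathbf Z))^2=O(1/D)$. Thus
$$\frac1N\sum_i\mathcal W_i\big(Y_i-f(\mathbf Z_i)\big)^2\to0\quad\text{in probability}.$$
The fit $\widehat b$ has no larger weighted loss, and every weight is at least $\frac12$. So $N^{-1}\sum_i(X_i-\widehat b(\mathbf Z_i))^2\to0$ in probability. The fraction of samples with $X_i=x_0$ tends to $\frac12$. By the Cauchy–Schwarz inequality, the average of $\widehat b$ over these samples tends to $x_0$. □

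**Proof of Prop. 2.** The weights are built from $O(D)$ cell probabilities, all bounded away from zero. By Hoeffding's inequality and a union bound, all their empirical frequencies are within $N^{-1/3}$ of the truth with probability tending to one, uniformly over the class. On this event, every estimated weight is within a factor $e^{\pm\zeta}$ of the exact one, where $\zeta=O(DN^{-1/3})$ is exponentially small in $D$.

The weighted average (3) then changes by at most $e^{2\zeta}-1$. This proves the first claim.

For the second, work also on the event $\|G-I\|_F\le\frac12$ from the proof of Thm. 4. The perturbed Gram matrix is at least $e^{-\zeta}I/2$. The constant function $1$ belongs to $\mathcal F$ and has norm one in $L^2(\nu)$, so $(N\Delta)^{-1}\sum_i\mathcal W_i\le\frac32$. Hence $\xi$ changes by at most $\frac32(e^\zeta-1)\sqrt\Gamma$ in norm. The uniform error of the inner regression is therefore at most
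$$2e^\zeta\sqrt\Gamma\,\|\xi\|+3e^\zeta(e^\zeta-1)\Gamma.$$
Both terms tend to zero in expectation, since $\Gamma=e^{o(D)}$ and $N\Delta$ grows exponentially. Outside the two events the error is at most $1$, and the analysis of the outer average is unchanged. □
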